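\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{ON THE HARDNESS OF PIVOTING TO A NASH EQUILIBRIUM FROM ANY
  GENERIC STARTING POINT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The linear tracing procedure of Harsanyi and Selten leads from a
  prior, which is an arbitrary pair of mixed strategies, to a Nash
  equilibrium of a bimatrix game. It can be carried out by Lemke's
  pivoting method. We ask what is gained if the prior is chosen with
  full knowledge of the game. For a generic zero-sum game, an open set
  of priors gives a path of linear length. For general games, we show
  that no generic choice helps. We construct games in which, for all
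  priors outside finitely many hyperplanes, the path is exponentially
  long and ends at an equilibrium that encodes the solution of a
  $\PSPACE$-complete problem.

  It is therefore $\PSPACE$-hard to find any equilibrium that is
  selected by a set of priors of positive measure. The proof uses two
  copies of a computation, arranged so that a prior concentrated on
  one copy forces the other copy to run.
\end{abstract}

\section{Introduction}

Pivoting methods for bimatrix games follow a piecewise linear path from
a starting point to a Nash equilibrium. The method of Lemke and
Howson~\cite{LH64} has finitely many starting points. The method of van
den Elzen and Talman~\cite{ET91} may start anywhere. It is an instance
of Lemke's method~\cite{Lem65,SET02}, and it follows the path of the
linear tracing procedure~\cite{ET99}, on which Harsanyi and Selten base
their theory of equilibrium selection~\cite{Har75,HS88}.

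We consider a game with $m\times n$ cost matrices $A$ and $B$. Against
mixed strategies $x$ and $y$, row $i$ is a best reply if it minimizes
$(Ay)_i$, and column $j$ is a best reply if it minimizes $(B^Tx)_j$. A
\emph{prior} is a pair $(\bar x,\bar y)$ of mixed strategies. For
$\lambda\in[0,1]$, the tracing procedure asks for mixed strategies $x$
and $y$ such that
\[
(T)\qquad
\begin{array}{lll}
x\ge\lambda\bar x, & x_i>\lambda\bar x_i & \Longrightarrow\quad
   \text{row $i$ is a best reply to $y$},\\[3pt]
y\ge\lambda\bar y, & y_j>\lambda\bar y_j & \Longrightarrow\quad
   \text{column $j$ is a best reply to $x$}.
\end{array}
\]
For $\lambda=1$ the only solution is the prior, and for $\lambda=0$ the
solutions are the Nash equilibria. A \emph{tracing path} is a
continuous curve of solutions $(x,y,\lambda)$ that starts at
$\lambda=1$ and ends when it first reaches $\lambda=0$. The pivoting
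method, with lexicographic tie-breaking, gives a piecewise linear
tracing path for every prior, and it needs a pivot for each linear
piece~\cite{SET02}. We call an equilibrium \emph{traceable} if the
priors that have a tracing path ending there form a set of positive
measure. Every game has a traceable equilibrium, since the pivoting
method ends at one of finitely many basic solutions that do not depend
on the prior.

Forsgren and Wang~\cite{FW19} show that a solvable linear program, or a
zero-sum game, has a short sequence of pivots through nested square
submatrices. They leave open what rule could generate it. We first
observe that, for a generic zero-sum game, this sequence is generated
by the tracing procedure from a suitable prior. If each player uses $r$
strategies in the equilibrium, then an open set of priors gives a path
with $2r-1$ pieces.

One might expect a general game to have good priors too, for instance
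those close to an equilibrium. Our main result, Theorem~\ref{thm-main},
shows that this is false. From an instance of a $\PSPACE$-complete
problem we construct one game, such that the following holds for all
priors outside finitely many hyperplanes. Every tracing path has
exponentially many pieces, and the solution of the instance can be read
from its endpoint, without knowing the prior. Hence it is
$\PSPACE$-hard to find any traceable equilibrium, by whatever method.
Some priors must be excluded, because an equilibrium used as a prior
gives a constant path.

The closest earlier results concern finitely many starting points.
Savani and von Stengel~\cite{SS06} give games in which all
Lemke--Howson paths are exponentially long. Goldberg, Papadimitriou and
Savani~\cite{GPS13} show that it is $\PSPACE$-complete to find any
Lemke--Howson solution, and also to find the outcome of the tracing
procedure from a prescribed start. A construction of this kind has
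spurious equilibria that encode wrong answers. Our new difficulty is
that the prior may be placed arbitrarily close to one of them. We
overcome it by building on an observation of Balthasar~\cite{Bal10}:
the completely mixed equilibrium of a $3\times3$ coordination game has
positive index, but is generically not found by tracing. For
comparison, finding some equilibrium is PPAD-complete~\cite{CDT09}, and
finding one of positive index is PPADS-complete~\cite{KPPY26}. In
linear programming, Black and Xue~\cite{BX26} prove an exponential
bound on path length that also holds for a continuum of choices, namely
all auxiliary objectives in the shadow simplex method.

Throughout, $e$ is a vector of ones and $s^+=\max\{s,0\}$.

\section{Existence of a short tracing path for a zero-sum game}

This section is not needed for the main result. Let $B=-A$. We call $A$
\emph{generic} if every square submatrix of
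\[
\begin{pmatrix}A&e\\ e^T&0\end{pmatrix},
\]
other than the zero in the corner, is nonsingular. The following lemma
is the min-max theorem of~\cite[Section~3]{FW19}.

\begin{lemma}[Forsgren and Wang]\label{lem-FW}
  There are $r\le\min\{m,n\}$, row sets $I_1\subset\dots\subset I_r$
  and column sets $J_1\subset\dots\subset J_r$, with $|I_k|=|J_k|=k$,
  such that each system
\[
A_{I_kJ_k}y^k=\gamma_ke,\qquad A_{I_kJ_k}^Tx^k=\gamma_ke,\qquad
e^Tx^k=e^Ty^k=1
\]
  has a solution with $x^k,y^k\ge0$, and $(x^r,y^r)$, extended by
  zeros, is an equilibrium.
\end{lemma}

For generic $A$, the vectors $x^k$ and $y^k$ are positive. Moreover,
$(Ay^k)_i\ne\gamma_k$ for $i\notin I_k$, and $(A^Tx^k)_j\ne\gamma_k$
for $j\notin J_k$. A failure of any of these statements would give a
singular submatrix.

For $\lambda<1$, write $x=\lambda\bar x+(1-\lambda)\tilde x$,
$y=\lambda\bar y+(1-\lambda)\tilde y$ and $\kappa=\lambda/(1-\lambda)$.
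Then $(T)$ says that $(\tilde x,\tilde y)$ is an equilibrium for the
cost vectors
\begin{equation}\label{eq-bonus}
A\tilde y+\kappa p\qquad\text{and}\qquad -A^T\tilde x+\kappa q,
\end{equation}
where $p=A\bar y$ and $q=-A^T\bar x$. We first choose $p$ and $q$
freely. A path is \emph{nondegenerate} if every best reply is played
with positive probability, except for exactly one best reply at each
breakpoint.

\begin{lemma}\label{lem-bonus}
  Let $A$ be generic and let $k\le r$. In the game restricted to
  $I_k\times J_k$, there are $p$ and $q$ for which \eqref{eq-bonus} has
  a nondegenerate path of equilibria from $\kappa=\infty$ to $\kappa=0$
  with $2k-1$ pieces. The last piece has supports $I_k$ and $J_k$, and
  it ends at $(x^k,y^k)$.
\end{lemma}

\begin{proof}
  The case $k=1$ is immediate. Suppose that $p$ and $q$ have been found
  for $k-1$, and let $i$ and $j$ be the new row and column. Put
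  $\alpha=(Ay^{k-1})_i-\gamma_{k-1}$ and
  $\beta=(A^Tx^{k-1})_j-\gamma_{k-1}$. Evaluating $(x^k)^TAy^{k-1}$ and
  $(x^{k-1})^TAy^k$ in two ways gives
\[
\gamma_k-\gamma_{k-1}=x^k_i\alpha=y^k_j\beta .
\]
  Thus $\alpha$ and $\beta$, which are nonzero, have the same sign. By
  symmetry between the players, assume that they are negative. Set
  $p_i=L^2$ and $q_j=L$, where $L$ is large. Let $x^k(\kappa)$ and
  $y^k(\kappa)$ be the vectors with sum one that equalize the costs
  \eqref{eq-bonus} on $I_k\times J_k$. They are affine in $\kappa$.

  For large $L$, neither $i$ nor $j$ is a best reply before the last
  piece of the old path. On that piece, the excess cost of column $j$
  is $-\beta+\kappa(L+O(1))>0$. The excess cost of row $i$ is
  $\alpha+\kappa(L^2+O(1))$, which vanishes at some
  $\kappa_1=\Theta(L^{-2})$. For $\kappa\le\kappa_1$ we have
  $x^k(\kappa)=x^k+O(1/L)>0$.

  At $\kappa=\kappa_1$, move $\tilde x$ from $x^{k-1}(\kappa_1)$ to
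  $x^k(\kappa_1)$. The columns in $J_{k-1}$ remain tied, and the excess
  cost of column $j$ decreases linearly to zero. Then decrease $\kappa$
  to zero, with supports $I_k$ and $J_k$. This moves $\tilde y$ along
  the segment from $y^k(\kappa_1)=y^{k-1}(\kappa_1)$ to $y^k$. Two
  pieces have been added, and the path remains nondegenerate.
\end{proof}

\begin{theorem}\label{thm-zerosum}
  For a generic zero-sum game, there is a nonempty open set of priors
  that have a tracing path with $2r-1\le2\min\{m,n\}-1$ pieces.
\end{theorem}

\begin{proof}
  Take $p$ and $q$ from Lemma~\ref{lem-bonus} for $k=r$. By genericity,
  there is a vector $\Delta y$ supported on $J_r$ such that
  $e^T\Delta y=0$ and $A_{I_rJ_r}\Delta y-p$ is a multiple of $e$.
  Choose $\Delta x$ analogously for $q$. For small $\varepsilon>0$, let
  $\bar y=y^r+\varepsilon\Delta y$ and
  $\bar x=x^r+\varepsilon\Delta x$.

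  Subtract a constant from the costs of each player and rescale
  $\kappa$ by $\varepsilon$. This prior then gives the vectors $p$ and
  $q$ on $I_r$ and $J_r$, and positive components of order
  $1/\varepsilon$ elsewhere. The other rows and columns are therefore
  never best replies along the path of Lemma~\ref{lem-bonus}, so it is
  a tracing path. Each breakpoint is determined by a simple zero of an
  affine function of $\kappa$, and all other inequalities are strict.
  Hence the path persists for all nearby priors.
\end{proof}

\section{Following a line by a piecewise linear circuit}\label{sec-circuit}

Our reduction is from the problem \textsc{Other End of This Line}. An
instance consists of Boolean circuits
$S_0,P_0:\{0,1\}^\ell\to\{0,1\}^\ell$. There is an arc from $\nu$ to
$\nu'$ if $S_0(\nu)=\nu'$ and $P_0(\nu')=\nu$. The vertex $0$ has an
outgoing arc and no incoming arc, so it begins a line
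$0=\nu_0,\nu_1,\dots,\nu_L$ with $L<2^\ell$. The task is to find its
end $\nu_L$. This problem is $\PSPACE$-complete~\cite{Pap94}; see also
\cite[Theorem~1]{GPS13}.

We append a counter, so that the number of steps is known. Let
\[
v_i=\bigl(\nu_{\min\{i,L\}},\,(i-L)^+\bigr),\qquad 0\le i\le2^{\ell+1},
\]
written as a bit string. Then $v_0=0$, and the first $\ell$ bits of
$v_{2^{\ell+1}}$ are $\nu_L$. From $S_0$ and $P_0$ we obtain Boolean
circuits $S$ and $P$ with $S(v_i)=v_{i+1}$ and $P(v_{i+1})=v_i$. The
circuit $S$ follows the outgoing arc if there is one, and otherwise
increments the counter. The circuit $P$ decrements the counter if it is
positive, and otherwise follows the incoming arc.

We now define a circuit with real inputs $t$ and $h$. A \emph{gate} is
a variable $g$ together with a linear form $\psi_g$, with integer
coefficients, in $t$, $h$ and the other gates. Its intended value is
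$\psi_g^+$. The input $t$ supplies the constants, and in this section
we put $t=1$. Two vectors of gates, $\xi$ and $\eta$, are called the
\emph{registers}. They take turns in holding one of the $v_i$, while
the other register is changed reversibly, in the spirit
of~\cite{Ben73}. The gates come in four groups, in the following order.

\emph{Rounding.} For each component $\xi_j$ there are two gates, with
forms $4\xi_j-1$ and $4\xi_j-2$. Their difference
\[
\hat\xi_j=(4\xi_j-1)^+-(4\xi_j-2)^+
\]
lies in $[0,1]$. It is $0$ if $\xi_j\le1/4$, and $1$ if $\xi_j\ge1/2$.
We define $\hat\eta$ in the same way. All other gates depend on the
registers and the rounding gates only through $\hat\xi$ and $\hat\eta$.

\emph{Logic.} We evaluate $S$ and $P$ at $\hat\xi$ and at $\hat\eta$,
using $1-a$ for negation and $(a+b-1)^+$ for conjunction. All values
lie in $[0,1]$.

\emph{Clock.} Let $s=2^{\ell+2}(2h-1)$. For $i=1,2,3,4$ there is a gate
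\[
\chi_i=\bigl(1-\dist(s,\{i,i+4,\dots,i+4(2^\ell-1)\})\bigr)^+ .
\]
The distance is computed by repeated folding, as in~\cite{BN01}. Start
with $|s-i-2(2^\ell-1)|$, and replace the current value $a$ by
$|a-2^k|$ for $k=\ell,\ell-1,\dots,1$. Each absolute value takes two
gates, since $|a|=a^++(-a)^+$.

\emph{Update.} Write $c*b$ for a gate with value $(c+b-1)^+$. For
$b,c\in[0,1]$, this value is zero if $c=0$, and it is $cb$ if
$b\in\{0,1\}$. The registers have the forms
\begin{equation}\label{eq-update}
\begin{aligned}
\psi_{\xi_j}&=(\chi_4+\chi_1)*\hat\xi_j+\chi_2*P_j(\hat\eta)
   +\chi_3*S_j(\hat\eta),\\
\psi_{\eta_j}&=(\chi_2+\chi_3)*\hat\eta_j+\chi_4*P_j(\hat\xi)
   +\chi_1*S_j(\hat\xi).
\end{aligned}
\end{equation}

The number of gates is linear in $\ell$ and the sizes of $S_0$ and
$P_0$. Every gate depends only on earlier gates, except that the
rounding gates depend on the registers. The circuit has many fixed
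points in general. The next lemma shows that a continuous curve of
approximate fixed points cannot leave the correct computation.

\begin{lemma}\label{lem-circuit}
  A positive integer $C_0$ with the following property can be computed
  in polynomial time. Let $t=1$, and let $h$ and the gates vary
  continuously. Assume that $h$ stays in $[1/2,1]$, starts at $1/2$ and
  ends at $1$, and that $|g-\psi_g^+|\le1/(8C_0)$ for all gates
  throughout. Then $\|\xi-v_{2^{\ell+1}}\|_\infty\le1/8$ at the end,
  and $\chi_1-1/2$ changes sign at least $2^{\ell+1}$ times.
\end{lemma}

\begin{proof}
  Evaluate the circuit exactly, in order, from the current $\xi$,
  $\eta$ and $s$. Let $\Phi(\xi,\eta,s)$ be the resulting values of the
  registers. By induction along the order, errors of at most
  $\varepsilon$ in the gates cause deviations of at most
  $C_0\varepsilon$ from the exact values, where $C_0$ has polynomially
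  many bits. Under the assumptions, all deviations are at most $1/8$.
  In particular,
\begin{equation}\label{eq-approx}
\|(\xi,\eta)-\Phi(\xi,\eta,s)\|_\infty\le1/8 .
\end{equation}

  Put $v_{-1}=0$. Let $\zeta(s)$, $0\le s\le2^{\ell+2}$, interpolate
  linearly between the values
\[
\zeta(4i)=(v_{2i},v_{2i-1}),\quad
\zeta(4i+1)=\zeta(4i+2)=(v_{2i},v_{2i+1}),\quad
\zeta(4i+3)=(v_{2i+2},v_{2i+1}).
\]
  We claim that $\Phi(\xi,\eta,s)=\zeta(s)$ whenever
  $\|(\xi,\eta)-\zeta(s)\|_\infty\le1/4$. On each unit interval only
  two of the $\chi_i$ can be nonzero. The registers that they read in
  \eqref{eq-update} are rounded to the values in the following table.
\[
\begin{array}{c|c|c|c}
s & \hat\xi & \hat\eta & \Phi\\ \hline
{[4i,4i+1]} & v_{2i} & \text{not read} &
  \bigl((\chi_4+\chi_1)v_{2i},\ \chi_4v_{2i-1}+\chi_1v_{2i+1}\bigr)\\
{[4i+1,4i+2]} & v_{2i} & v_{2i+1} &
  (\chi_1+\chi_2)(v_{2i},v_{2i+1})\\
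{[4i+2,4i+3]} & \text{not read} & v_{2i+1} &
  \bigl(\chi_2v_{2i}+\chi_3v_{2i+2},\ (\chi_2+\chi_3)v_{2i+1}\bigr)\\
{[4i+3,4i+4]} & v_{2i+2} & v_{2i+1} &
  (\chi_3+\chi_4)(v_{2i+2},v_{2i+1})
\end{array}
\]
  For $s\ge1$ the two clock values are the interpolation weights. On
  $[0,1]$ we have $\chi_4=0$, $\chi_1=s$ and $v_0=v_{-1}=0$. The claim
  follows.

  By the claim and \eqref{eq-approx}, the distance
  $\|(\xi,\eta)-\zeta(s)\|_\infty$ never lies in $(1/8,1/4]$. At $s=0$
  all exact clock values vanish, so $\Phi=0=\zeta(0)$ whatever the
  registers are. The distance is thus at most $1/8$ at the start, and
  by continuity it is at most $1/8$ throughout. Finally, $s$ passes
  through all of $[0,2^{\ell+2}]$, and the exact value of $\chi_1$ goes
  from $0$ to $1$ and back $2^\ell$ times on this interval.
\end{proof}

\section{Nonexistence of a short tracing path for a symmetric game}

Let $M$ be a square cost matrix and let $\bar z>0$. We consider
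$z\ne0$ and $\lambda\ge0$ such that
\[
(S)\qquad z\ge\lambda\bar z,\qquad
z_j>\lambda\bar z_j\ \Longrightarrow\ (Mz)_j=\min_i\,(Mz)_i .
\]
These conditions are invariant under positive scaling of $(z,\lambda)$.
A \emph{symmetric path} is a continuous curve of solutions that starts
at $(\bar z,1)$ and ends when it first reaches $\lambda=0$. A solution
with $\lambda=0$ is a \emph{symmetric equilibrium}.

The prior acts through the lower bounds $\lambda\bar z$, which will
appear as errors in the gates. We use two copies of the circuit. A copy
runs only when the other copy has very small mass, and hence very small
lower bounds. The running copy is therefore accurate, unless it has far
more prior mass than the other one. The main task is to ensure that a
copy with far more prior mass is never the one that runs at the end.

For this purpose, each copy contains a \emph{lock}. It consists of a
coordination game with variables $a_1,a_2,a_3$, and of \emph{keys}
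$d_1,d_2,d_3$. A variable $u$ can disable the keys. If the keys are
disabled, the balanced solution of the coordination game cannot be
reached from a generic prior, as in~\cite{Bal10}. If they are enabled,
it is the only solution. Indices are taken modulo $3$.

\begin{lemma}\label{lem-lock}
  For $a,d\in\mathbb R^3_+$ and $u\ge0$, consider the equations
\begin{equation}\label{eq-lock}
a_i=(20-2a_{i-1}-2a_{i+1}-4d_i-4d_{i+1})^+,\qquad d_i=(a_i-6-u)^+ .
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{eq-lock} holds, and $\max_ia_i\le6$ or $u=0$, then
  $a=4e$ and $d=0$.
\item[(ii)] There is an absolute rational constant $\delta\in(0,1)$
  such that, if \eqref{eq-lock} holds with errors at most $\delta$,
  then $\max_ia_i\ne5$. If also $u\le\delta$, then $\max_ia_i<5$.
\end{enumerate}
\end{lemma}

\begin{proof}
  Put $b_i=a_i+4d_{i-1}$ and $V=2e^Ta+4e^Td-20$. The equations for $a$
  say that $b_i\le V$, with equality if $a_i>0$.

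  If $\max_ia_i\le6$, then $d=0$, and the positive components of $a$
  are equal. There is at least one of them. If there are $k$, their
  value is $20/(2k-1)$, so $k=3$ and $a=4e$.

  Suppose that $u=0$ and $\max_ia_i>6$. By \eqref{eq-lock}, not all
  components exceed $6$. After a cyclic shift we may assume that
  $a_1>6\ge a_3$. Then $d_3=0$, $d_1=a_1-6$ and $V=b_1=a_1$. From
  $b_2\le V$ we get $a_2\le24-3a_1<6$, so $d_2=0$. Hence $b_3=a_3<V$,
  and $a_3=0$. The equation $V=a_1$ now reads $5a_1+2a_2=44$. Together
  with $a_2\le24-3a_1$ it gives $a_1\le4$, a contradiction. This proves
  (i).

  For errors at most one, $a$ and $d$ are bounded, and $u$ may be
  replaced by $\min\{u,21\}$. If (ii) failed for arbitrarily small
  $\delta$, a limit point would contradict (i).
\end{proof}

We now define the game. Its strategies form two identical
\emph{modules}, and we name each strategy after its component of $z$. A
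module has the variables $t$, $u$, $h$, the variables $a_i$, $d_i$,
$f_i$ for $i=1,2,3$, and the gates $g$ of Section~\ref{sec-circuit}.
Let $\mu$ be the sum of all variables of the module, and let
$F=f_1+f_2+f_3$. A prime refers to the other module. To each variable
other than $t$ we assign a linear form that does not involve this
variable:
\begin{equation}\label{eq-forms}
\begin{aligned}
\varphi_{a_i}&=20t-2a_{i-1}-2a_{i+1}-4d_i-4d_{i+1}, &\qquad
\varphi_u&=2(\mu-u)-KF',\\
\varphi_{d_i}&=a_i-6t-u, &
\varphi_h&=t-G\mu',\\
\varphi_{f_i}&=a_i-5t, &
\varphi_g&=\psi_g-K\mu'.
\end{aligned}
\end{equation}
The positive even integers $K$ and $G$ are chosen below. Define $M_0$
by
\begin{equation}\label{eq-rows}
(M_0z)_t=c:=KF-2\mu+t,\qquad (M_0z)_j=c+z_j-\varphi_j\quad(j\ne t),
\end{equation}
for each module. Let $M=M_0+\beta ee^T$, where $\beta$ is a positive
even integer that makes all entries of $M$ positive. The added term
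does not affect $(S)$. Similar encodings of gates in symmetric games
are used in~\cite{Meh14}.

The quantity $F$ signals that the lock is unbalanced. It raises the
cost of its own module, and it enables the keys of the other module.

For a solution of $(S)$, let $\rho$ be the sum of the lower bounds
$\lambda\bar z_j$ over a module, and let $\pi=c-\min_i(M_0z)_i\ge0$.
Then $\mu\ge\rho$, and $(S)$ gives
\begin{equation}\label{eq-gate}
z_j=\max\{\lambda\bar z_j,\ \varphi_j-\pi\}\quad(j\ne t),\qquad\qquad
t>\rho\ \Longrightarrow\ \pi=0\ \Longrightarrow\ c\le c'.
\end{equation}

\begin{lemma}\label{lem-basic}
  The matrix $M$ is nonsingular. Moreover, an integer $C$, independent
  of $K$ and $G$, can be computed in polynomial time such that
  $\mu\le C(t+\rho)$ for every solution of $(S)$.
\end{lemma}

\begin{proof}
  Modulo $2$, we have $M\equiv M_0$, $c\equiv t$ and
  $\varphi_{a_i}\equiv\varphi_u\equiv0$. The primed terms vanish, and
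  so does the dependence of the rounding gates on the registers. Order
  each module as $t,u,a,d,f,h$, followed by the gates. Then $M$ is unit
  lower triangular modulo $2$, so $\det M$ is odd.

  By \eqref{eq-gate}, $z_j\le\max\{\rho,\varphi_j\}$, and the primed
  terms can only decrease $\varphi_j$. Thus $a_i$, $d_i$, $f_i$ and $h$
  are at most $20(t+\rho)$. The forms of the two rounding gates of a
  register component differ by $t$. By \eqref{eq-gate}, the components
  of $\hat\xi$ and $\hat\eta$ are therefore at most $t+\rho$ in
  absolute value. We can now bound the logic, clock and update gates in
  order, then the rounding gates, and finally
  $u\le\max\{\rho,2(\mu-u)\}$.
\end{proof}

We increase $C$ so that it is at least $C_0$, and at least the absolute
value of every coefficient of the forms $\psi_g$. We then set
\begin{equation}\label{eq-constants}
K=4C,\qquad \Gamma=4KC/\delta,\qquad G=2\lceil2C(\Gamma+K)\rceil .
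\end{equation}
The matrix $M$ is now fixed, and it can be computed in polynomial time.

In a symmetric equilibrium, we call a module \emph{active} if $t>0$. By
Lemma~\ref{lem-basic}, all variables of an inactive module are zero, so
at least one module is active.

\begin{lemma}\label{lem-equilibria}
  In a symmetric equilibrium, every active module has $a=4te$. Up to
  scaling, there is exactly one symmetric equilibrium $z^*$ in which
  both modules are active. Its support $J$ is the set of all best
  replies to $z^*$, and $\det M_{JJ}<0$.
\end{lemma}

\begin{proof}
  An active module has $\rho=\pi=0$, so $(a,d,u)/t$ solves
  \eqref{eq-lock}. Suppose that $a\ne4te$. By Lemma~\ref{lem-lock}(i),
  some $a_i$ exceeds $6t$. Hence $F>t\ge\mu/C$, and
\[
KF'\ \ge\ c'\ \ge\ c\ \ge\ KF-2\mu\ \ge\ 2\mu .
\]
  This gives $\varphi_u\le0$ and $u=0$, which contradicts
  Lemma~\ref{lem-lock}(i). Thus $a=4te$ and $d=f=0$.

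  Suppose that both modules are active. Then $c=c'$, that is,
  $2\mu-t=2\mu'-t'$, and so $\mu\le2\mu'$. The forms $\varphi_h$,
  $\varphi_g$, $\varphi_{d_i}$ and $\varphi_{f_i}$ are strictly
  negative, so these strategies are not best replies. It follows that
  $u=26t$, $\mu=39t$ and $c=-77t$, and hence $t=t'$. Conversely, these
  values define a symmetric equilibrium $z^*$. We scale it so that
  $t=1$.

  The support $J$ consists of $t,a_1,a_2,a_3,u$ in each module, and
  $(M_0)_{JJ}$ is block diagonal with two equal blocks. In a block,
  subtract the row of $t$ from the other rows. The submatrix for $a$
  and $u$ then has determinant $\det(2ee^T-I)=5$, and its Schur
  complement is $-77$. Hence $\det(M_0)_{JJ}=385^2$. Since
  $(M_0)_{JJ}z_J^*=-77e$ and $e^Tz^*=78$, we obtain
\[
\det M_{JJ}=385^2\bigl(1+\beta\,e^T((M_0)_{JJ})^{-1}e\bigr)
=385^2\Bigl(1-\frac{78}{77}\beta\Bigr)<0 . \qedhere
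\]
\end{proof}

The equilibrium $z^*$ carries no information. We exclude it by the
orientation theory of complementary pivoting, which gives the following
facts~\cite{Lem65,ES76,Tod76}. Let $M$ be a positive $N\times N$
matrix, let $p>0$, and consider
\begin{equation}\label{eq-lemke}
w=M\tilde z+z_0p-e,\qquad w,\tilde z\ge0,\quad z_0\ge0,\qquad
w^T\tilde z=0 .
\end{equation}
Assume that $(w,\tilde z)$ has at least $N-1$ nonzero components in
every solution with $z_0>0$. Then the solutions with $z_0>0$ form
finitely many disjoint polygonal curves. The curve that contains the
ray $\tilde z=0$ is Lemke's path, and it has exactly one limit point
with $z_0=0$. If $w+\tilde z>0$ at this point, and $J$ is the support
of $\tilde z$, then $\det M_{JJ}\ge0$.

We call $\bar z>0$ \emph{regular} if the following two conditions hold.
\begin{enumerate}
\item[(a)] The vector $M\bar z$ does not lie in the span of $e$ and any
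  $N-2$ columns of $(I\ \ M)$.
\item[(b)] In each module, the three numbers
  $\bar z_{a_i}+4\bar z_{d_{i-1}}$ are not all equal.
\end{enumerate}
Since $M$ is nonsingular, all positive vectors outside finitely many
hyperplanes through the origin are regular.

\begin{lemma}\label{lem-one}
  If $\bar z$ is regular, then exactly one module is active at the end
  of any symmetric path.
\end{lemma}

\begin{proof}
  Along the path, let $\tau=\min_i(Mz)_i>0$, and put
\[
\tilde z=(z-\lambda\bar z)/\tau,\qquad z_0=\lambda/\tau,\qquad
w=Mz/\tau-e .
\]
  This is a continuous curve of solutions of \eqref{eq-lemke} with
  $p=M\bar z$. It starts on the ray $\tilde z=0$, and $z_0>0$ before
  its end. Condition (a) implies the assumption on nonzero components.
  The curve therefore stays on Lemke's path and ends at its limit
  point. By Lemma~\ref{lem-equilibria}, this point is not a multiple of
  $z^*$.
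\end{proof}

The next lemma is the main step. It shows that a prior concentrated on
one module never leads to that module. Note that the ratio $\rho/\rho'$
is the same for all $\lambda>0$.

\begin{lemma}\label{lem-select}
  Let $\bar z$ be regular. A module with $\rho\ge\Gamma\rho'$ is not
  active at the end of any symmetric path.
\end{lemma}

\begin{proof}
  Scale the points with $\lambda>0$ so that $\lambda=1$. Then $\rho$
  and $\rho'$ are constants. Put $T=\rho'/\delta$, so that $T>\rho'$
  and $\rho\ge4KCT$ by \eqref{eq-constants}.

  We first show that the light module never signals a large imbalance:
\begin{equation}\label{eq-light}
F'\le2CT\qquad\text{throughout.}
\end{equation}
  If $t'\le T$, then $\mu'\le2CT$ by Lemma~\ref{lem-basic}, and
  \eqref{eq-light} holds. If $t'\ge T$, then $\pi'=0$, and by
  \eqref{eq-gate} the vector $(a',d',u')/t'$ solves \eqref{eq-lock}
  with errors at most $\rho'/t'\le\delta$. Consider a point with
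  $t'=T$. There $c'\le c$, so $-2\mu'\le KF-\mu$, and
\[
KF\ \ge\ \rho-2\mu'\ \ge\ 8CT-4CT\ \ge\ 2\mu' .
\]
  Hence $\varphi_{u'}\le0$, and $u'\le\rho'=\delta t'$.
  Lemma~\ref{lem-lock}(ii) gives $\max_ia_i'<5t'$ at this point.

  The path starts with $t'\le\rho'<T$. Every point with $t'\ge T$ is
  thus joined to a point with $t'=T$ by a part of the path on which
  $t'\ge T$. On this part, $\max_ia_i'\ne5t'$ by
  Lemma~\ref{lem-lock}(ii). By continuity, $\max_ia_i'<5t'$ whenever
  $t'\ge T$. The variables $f_i'$ are then at their lower bounds, and
  $F'\le\rho'$. This proves \eqref{eq-light}.

  Next we show that the keys of the heavy module never move. By
  \eqref{eq-light}, $2KF'\le\rho\le\mu$. Since $u+\pi\ge\varphi_u$ and
  $u+\pi\ge u$,
\[
3(u+\pi)\ \ge\ 2\varphi_u+u\ =\ 4(\mu-u)+u-2KF'\ \ge\ 3(\mu-u)
\ \ge\ 3a_i .
\]
  Thus $\varphi_{d_i}-\pi\le0$, and $d_i=\bar z_{d_i}$ throughout.

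  Finally, put $b_i=a_i+4d_{i-1}$. From \eqref{eq-forms} and
  \eqref{eq-rows},
\[
(Mz)_{a_j}-(Mz)_{a_i}=b_i-b_j .
\]
  By condition (b), there are $i$ and $j$ for which $b_i-b_j$ has a
  value $\varepsilon>0$ at the start. At any point where $b_i>b_j$, the
  strategy $a_j$ is not a best reply, so $a_j=\bar z_{a_j}$. Since
  $a_i\ge\bar z_{a_i}$ and the keys are constant, this implies
  $b_i-b_j\ge\varepsilon$. By continuity, $b_i-b_j\ge\varepsilon$
  throughout, and $a_j$ never leaves its lower bound. In the original
  scaling this means $a_j=\lambda\bar z_{a_j}$, so $a_j=0$ at the end.
  By Lemma~\ref{lem-equilibria}, the module is not active.
\end{proof}

\begin{theorem}\label{thm-symmetric}
  Let $\bar z$ be regular, and consider any symmetric path. At its end
  exactly one module is active, and in this module
\[
\|\xi/t-v_{2^{\ell+1}}\|_\infty\le1/8 .
\]
  Along the path, the linear form $\chi_1-t/2$ of this module changes
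  sign at least $2^{\ell+1}$ times.
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem-one}, exactly one module is active at the end. We
  use primes for the other one. By Lemma~\ref{lem-select},
  $\rho\le\Gamma\rho'\le\Gamma\mu'$ along the whole path.

  The function $t-2G\mu'$ is negative at the start, where $t\le\rho$
  and $\mu'>0$. It is positive at the end. Consider the part of the
  path from its last zero to the end. On this part, $t>0$ and
  $t\ge2G\mu'$, so \eqref{eq-constants} gives
\[
\rho+K\mu'\ \le\ (\Gamma+K)\mu'\ \le\ \frac{t}{8C}.
\]
  In particular $t>\rho$, and so $\pi=0$. By \eqref{eq-gate},
  $h=t-G\mu'$. Thus $h/t$ stays in $[1/2,1]$, starts at $1/2$ and ends
  at $1$. Again by \eqref{eq-gate}, every gate satisfies
  $|g-\psi_g^+|\le\rho+K\mu'\le t/(8C_0)$. After division of all
  variables by $t$, Lemma~\ref{lem-circuit} gives both conclusions.
\end{proof}

\section{Hardness of finding a traceable equilibrium of a bimatrix game}

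In a bimatrix game, the priors of the two players are unrelated. We
reduce this case to the symmetric one by an imitation
game~\cite{MT10}. One strategy may then violate $(S)$. We isolate it by
using several copies of $M$, as is done for the dropped label of the
Lemke--Howson method in~\cite{GPS13}. Let
\begin{equation}\label{eq-game}
A=\begin{pmatrix}M&0&0\\0&M&0\\0&0&M\end{pmatrix},\qquad B=-I .
\end{equation}
The strategies of each player are divided accordingly into three
\emph{blocks}.

\begin{lemma}\label{lem-imitation}
  Let $\bar y>0$, and let $\bar x$ have a unique largest component
  $\bar x_{j_0}$. Consider a tracing path of the game \eqref{eq-game}
  and a block that does not contain $j_0$. If $z$ and $\bar z$ are the
  restrictions of $y$ and $\bar y$ to this block, then $(z,\lambda)$ is
  a symmetric path for $M$ and $\bar z$.
\end{lemma}

\begin{proof}
  Let $j$ be in the block, with $y_j>\lambda\bar y_j$. Then column $j$
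  is a best reply, so $x_j$ is a largest component of $x$. If
  $\lambda>0$, this gives $x_j\ge\lambda\bar x_{j_0}>\lambda\bar x_j$.
  If $\lambda=0$, it gives $x_j>0$. In both cases $(T)$ implies that
  $j$ minimizes $(Ay)_j$, and hence also $(Mz)_j$ within the block.

  It remains to see that $z\ne0$ when $\lambda=0$. There the preceding
  argument applies to every $j$ with $y_j>0$. Since $M$ is positive,
  the minimum of $Ay$ is positive. Hence no block of $y$ vanishes.
\end{proof}

\begin{theorem}\label{thm-main}
  Given an instance of \textsc{Other End of This Line} on
  $\{0,1\}^\ell$, the integer bimatrix game \eqref{eq-game} can be
  constructed in polynomial time. For every prior outside a finite
  union of hyperplanes, which is a set of measure zero, the following
  statements hold.
\begin{enumerate}
\item[(i)] The end $\nu_L$ of the line can be computed in polynomial
  time from the endpoint of any tracing path, without knowledge of the
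  prior.
\item[(ii)] Every piecewise linear tracing path has at least
  $2^{\ell+1}$ pieces.
\end{enumerate}
  Consequently, it is $\PSPACE$-hard to find any traceable equilibrium
  of a bimatrix game. Moreover, there is a family of $n\times n$ games,
  with entries of polynomial bit length, in which almost every prior
  requires $2^{\Omega(n)}$ pivots.
\end{theorem}

\begin{proof}
  Outside finitely many hyperplanes, $\bar x$ has a unique largest
  component and all three blocks of $\bar y$ are regular. By
  Lemma~\ref{lem-imitation}, Theorem~\ref{thm-symmetric} applies to two
  of the blocks.

  In each block of the endpoint, take a module with the larger value of
  $t$, round $\xi/t$ to a bit string, and read the first $\ell$ bits.
  At least two of the three results equal $\nu_L$, so a majority vote
  proves (i). A linear form changes sign at most once on a linear
  piece, which proves (ii).

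  A traceable equilibrium is reached from a set of priors of positive
  measure, and hence from some prior outside the hyperplanes. By (i),
  it determines $\nu_L$. This proves the hardness statement. For the
  last statement, take a line with a single arc, given by circuits of
  size $O(\ell)$. The game then has $O(\ell)$ strategies.
\end{proof}

We note that it is easy to find some equilibrium of the game
\eqref{eq-game}. Let $y$ be proportional to $(z^*,z^*,z^*)$, and let
$x$ be uniform on the support of $y$. The hardness thus comes entirely
from the requirement that the equilibrium be traceable.

We also note that the priors covered by Theorem~\ref{thm-main} are
dense. A generic starting point needs exponentially many pivots however
close it is to an equilibrium, even to one that encodes the correct
answer. The same holds with probability one for a starting point drawn
from any distribution with a density, which may depend on the game.

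\section{Summary}

For a generic zero-sum game, we have shown that the short pivoting
sequence of Forsgren and Wang is the tracing path from an open set of
priors. For general bimatrix games there need not be such a set. We
have constructed games in which all priors outside finitely many
hyperplanes give exponentially long paths, and in which every traceable
equilibrium solves a $\PSPACE$-complete problem. The cost of
equilibrium selection by tracing can therefore not be avoided by a
generic choice of prior, and it cannot be avoided by a different
algorithm unless $\mathrm P=\PSPACE$.

Our games have exact equalities among their payoffs, and the proof uses
them in Lemmas~\ref{lem-select} and~\ref{lem-imitation}. We have not
shown that the conclusion holds for almost all priors throughout an
open set of games. The proof also uses that a prior acts through lower
bounds on the probabilities. Whether the $\PSPACE$-hardness extends to
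arbitrary vectors $p$ and $q$ added to the costs, as in the global
Newton method~\cite{GW03}, is left open.

\end{document}
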